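# Costly Search without Priors: An Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent pays $c$ per draw for an unlimited supply of independent offers from an unknown distribution on $[0,1]$. She does not discount and can commit to a rule. For every $c\in(0,1)$ we find a rule that minimizes her maximal loss relative to an agent who knows the distribution. Its reservation value falls linearly and ignores rejected offers, and no rule with recall has a smaller maximal loss. As $c$ vanishes, minimax loss rises to $0.2905\ldots$. The main tool is a reduction of every offer distribution to a prior over binary distributions.

The reduction also shows that minimax regret against hindsight is the same whether or not the distribution is known. It equals $\lfloor 1/c\rfloor c(1-c)^{\lfloor 1/c\rfloor}<1/e$, and this remains the exact value for $n\ge\lfloor 1/c\rfloor$ arbitrary offers in $[0,1]$ that arrive in random order. For a buyer facing i.i.d. nonnegative prices with no known upper bound, the best guaranteed ratio of expected outlay to informed expected outlay is $1.4776\ldots$.

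Keywords: costly search, recall, minimax loss, declining reservation value, prophet inequality.

JEL codes: D83, D81, C61

## 1 Introduction

The textbook searcher pays a fixed cost for each offer and stops at the first one that exceeds her reservation value (McCall, 1970; Kohn and Shavell, 1974). To compute this value she needs the offer distribution. Without it she faces two difficulties. She cannot tell whether the current offer is a good one, and she cannot tell whether search is worth its cost.

What should she do? Bergemann and Schlag (2011) propose to evaluate a rule by its largest loss relative to an agent who knows the distribution. They solve this problem for two identically distributed offers, with and without a small search cost. They leave many alternatives open, both for identically distributed offers and for heterogeneous offers in random order. The obstacle is that a rule may then use the entire history, while nature may use any prior over distributions.

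We solve the problem for costly search with an unlimited number of i.i.d. offers in $[0,1]$. Throughout, the agent is risk neutral, does not discount, and chooses her rule in advance. A minimax rule sets a deadline and lowers its reservation value in equal steps, reaching zero at the deadline. The expected cost of searching until the deadline equals the minimax loss. For $c\le 1/2$ this lies between $0.25$ and $0.291$.

The solution has four notable properties. Recall does not lower minimax loss. There is no need to remember the values of rejected offers. Randomization is needed only to round the deadline, so deterministic rules come within $c$ of the optimum, whereas with two free offers they double the loss. Finally, minimax loss weakly increases as search becomes cheaper.

The method is a reduction to offers that are either 0 or 1. To each distribution we associate a prior over such binary distributions. The informed agent has the same expected payoff in both environments. So does an agent whose reservation values are sorted uniform random numbers. For binary offers, the only decision is when to give up.

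The reduction also applies to regret against the best stopping decision in hindsight. Samuel-Cahn (1992) obtained the sharp bound $1/e$ on this regret for an agent who knows the distribution; see Kösters (2004) for the corrected bounds at a given cost or horizon. We show that, with unlimited offers, the sharp bound at each cost is achieved by one rule that does not know the distribution. This holds both when all offers are costly and, as in that literature, when the first offer is always inspected. When all offers are costly, we also determine minimax loss for $n\ge\lfloor 1/c\rfloor$ heterogeneous offers in random order. A related argument gives the best guarantee for i.i.d. nonnegative prices that have no known upper bound.

Bayesian search with an unknown distribution goes back to Rothschild (1974), and Burdett and Vishwanath (1988) derive declining reservation wages from learning. Among papers without priors, Schlag and Zapechelnyuk (2021) study payoff ratios under recall and discounting, and also give binary environments a central role. Parakhonyak and Sobolev (2015) place consumers without priors in a market. Auster and Che (2025) solve a minimax regret problem with recall, finitely many boxes and mainly binary rewards. Their benchmark agent goes directly to the best box. Correa et al. (2019) and Goldenshluger and Zeevi (2022) study stopping with an unknown distribution and no search cost. For free offers in random order, Mahdian et al. (2026) place minimax regret between $0.152$ and $0.190$. Sorted uniform reservation values are their linear pricing curve, for which they prove regret at most $1/4$. With recall, search against a hindsight benchmark is related to ski rental (Karlin et al., 1994; Chawla et al., 2020; Correa et al., 2025). We borrow the form of one deadline distribution from that literature.

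Section 2 sets up the model. Section 3 contains the reduction and the results for identically distributed offers. Section 4 treats heterogeneous offers, and Section 5 concludes.

## 2 The Model

Offers $v_1,v_2,\ldots$ are drawn independently from a distribution $G$ on $[0,1]$. Inspecting an offer costs $c\in(0,1)$. The agent may quit with an outside option of 0 at any time, including before the first offer.

A rule $s$ decides, on the basis of past offers and private randomization, when to stop and what to take. If it inspects $\tau$ offers and takes value $w$, the payoff is $w-c\tau$. Without recall $w\in\{0,v_\tau\}$. With recall $w$ may also be any earlier offer. Let $\pi(s,G)$ be the expected payoff, which is $-\infty$ if $E\tau=\infty$.

**All lower bounds below allow recall. None of the rules we construct uses it.**

### 2.1 Loss and Regret

Define
$$f(x)=f_G(x)=E(v-x)^+,\qquad \mu=f(0)=Ev .$$
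The function $f$ is convex, nonincreasing and 1-Lipschitz, with $f(1)=0$. Let $z$ be the smallest $x\in[0,1]$ with $f(x)\le c$.

An agent who knows $G$ obtains $z$, with or without recall. Indeed $w\le z+\sum_{k\le\tau}(v_k-z)^+$, so Wald's identity bounds every expected payoff by $z$. The bound is attained by quitting if $z=0$, and otherwise by accepting the first offer above $z$. The informed payoff is therefore
$$V(G)=z=\int_0^1 1_{f(x)>c}\,dx. \tag{1}$$
An agent who foresees all offers, but must inspect them in order, obtains
$$M(G)=E\max\{0,\ v_1-c,\ v_2-2c,\ldots\}.$$
Loss, as in Bergemann and Schlag (2011), and regret, as in Savage (1951), are
$$L(s,G)=V(G)-\pi(s,G),\qquad R(s,G)=M(G)-\pi(s,G).$$
We have $0\le L\le R$. Write $\bar L(c)=\inf_s\sup_G L(s,G)$, and define $\bar R(c)$ in the same way.

### 2.2 Deadlines and Uniform Rules

A *deadline* is a random nonnegative integer $N$ with finite mean, independent of the offers. The *uniform rule* $s_N$ draws $N$ independent uniform numbers on $[0,1]$ and sorts them as $\theta_1>\cdots>\theta_N$. It accepts offer $k$ if $v_k\ge\theta_k$, and quits after $N$ rejections.

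Let $B_p$ put probability $p$ on 1 and $1-p$ on 0. For $p>0$,
$$V(B_p)=\Big(1-\frac cp\Big)^+,\qquad \pi(s_N,B_p)=\Big(1-\frac cp\Big)\big(1-E(1-p)^N\big). \tag{2}$$
Also $V(B_0)=0$ and $\pi(s_N,B_0)=-cEN$.

Now take any rule $s$, and let $N$ be the number of offers it inspects when all offers are 0. If $EN=\infty$, its loss at $B_0$ is infinite. Otherwise we call $N$ the deadline of $s$, and
$$\pi(s,B_p)\le\pi(s_N,B_p)\quad\text{for all }p. \tag{3}$$
To see this, fix the randomization of $s$ and let $T$ be the position of the first 1. If $T>N$, both rules earn $-cN$. If $T\le N$, then $s_N$ earns $1-cT$ and $s$ earns no more.

For $m\ge0$ write $m=r+\alpha$ with $r=\lfloor m\rfloor$. Let $N_m$ equal $r+1$ with probability $\alpha$ and $r$ otherwise. Put
$$\psi_m(p)=E(1-p)^{N_m}=(1-p)^r(1-\alpha p).$$
This function is continuous and nonincreasing in both $m$ and $p$. It is convex in $m$, because it interpolates a convex sequence linearly. Jensen's inequality gives
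$$E(1-p)^N\ge\psi_{EN}(p). \tag{4}$$

## 3 Identically Distributed Offers

### 3.1 Reduction to Binary Offers

Intermediate offers seem to give nature additional power. The agent may reject one and never see its equal, or accept one when much better offers are common. Against a uniform rule this power is worth nothing.

**Proposition 1 (Binary Reduction)** *For every $G$ there is a probability measure $\rho_G$ on $[0,1]$ such that, for every cost $c\in(0,1)$ and every deadline $N$,*
$$\pi(s_N,G)=\int\pi(s_N,B_p)\,d\rho_G(p),$$
$$V(G)=\int V(B_p)\,d\rho_G(p),\qquad M(G)\le\int M(B_p)\,d\rho_G(p).$$
*Consequently, if $s$ is any rule with deadline $N$, with or without recall, then*
$$\sup_G L(s_N,G)\le\sup_p L(s,B_p),\qquad \sup_G R(s_N,G)\le\sup_p R(s,B_p).$$

For example, suppose that offers equal $v$ with probability $q$ and 0 otherwise. The associated prior puts weight $v$ on $B_{qv}$ and weight $1-v$ on $B_0$. The value of the offer becomes the probability that any good offer exists.

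The prior comes from Khinchine's representation of a decreasing density as a mixture of uniform densities (Feller, 1971, Section V.9).

**Lemma 1** *For every $G$ there is a probability measure $\rho_G$ on $[0,\mu]$, with $\rho_G(\{\mu\})\ge\mu$, that has the following property. If $h$ is bounded and measurable and*
$$H(G)=\int_0^1h(f_G(x))\,dx, \tag{5}$$
*then $H(G)=\int H(B_p)\,d\rho_G(p)$.*

**Proof.** Let $X$ be uniform on $[0,1]$. For $y\ge0$,
$$\Pr(f(X)\le y)=1-\min\{x\in[0,1]:f(x)\le y\}.$$
This is concave in $y$ because $f$ is convex. So, apart from a possible atom at 0, the variable $f(X)$ has a nonincreasing right-continuous density $\phi$. This density vanishes on $[\mu,\infty)$. It is at least 1 on $(0,\mu)$, since $f$ is 1-Lipschitz.

Set $\rho_G(\{0\})=\Pr(f(X)=0)$, and $d\rho_G(p)=-p\,d\phi(p)$ on $(0,\mu]$. If $\mu>0$, the atom at $\mu$ has mass $\mu\phi(\mu-)\ge\mu$.

The variable $f_{B_p}(X)=p(1-X)$ is uniform on $[0,p]$. The mixture of these laws under $\rho_G$ has the same atom at 0 as $f(X)$, and has density $\int_{(y,\mu]}p^{-1}d\rho_G(p)=\phi(y)$. It is therefore the law of $f(X)$. This shows that $\rho_G$ has mass one and proves the identity. ■

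**Proof of Proposition 1.** By (1), $V$ has the form (5).

Consider the payoff. By conditioning we may take $N\ge1$ to be constant. The rule can be described as drawing $N$ independent pairs $(v_i,u_i)$, with $u_i$ uniform and independent of $v_i$, and inspecting them in decreasing order of $u_i$. A pair satisfies $x<u_i\le v_i$ with probability $f(x)$. Hence a pair with cutoff $x$ is reached with probability $(1-f(x))^{N-1}$.

Let $\theta$ be the cutoff of the accepted offer, with $\theta=w=0$ if none is accepted. Then
$$E\theta=\int_0^1\big(1-(1-f)^N\big)dx,\qquad E(w-\theta)=N\int_0^1f(1-f)^{N-1}dx,$$
$$E\tau=N\int_0^1(1-f)^{N-1}dx .$$
So $\pi(s_N,\cdot)$ has the form (5).

For the hindsight payoff we make the costs random. Let $K=\lfloor1/c\rfloor$, and note that offers after round $K$ do not affect $M$. Let $J$ equal $K$ with probability $(K+1)(1-Kc)$, and $K-1$ with the remaining probability $K((K+1)c-1)$. Then $E[1/(J+1)]=c$.

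Independently of the offers, let $C_1<\cdots<C_J$ be the order statistics of $J$ uniform numbers. Put $C_K=1$ if $J=K-1$. For $k\le K$ we have $E[C_k\mid J]=k/(J+1)$, so $EC_k=kc$. Define
$$\tilde M(G)=E\max\{0,\ v_1-C_1,\ldots,v_K-C_K\}. \tag{6}$$
Jensen's inequality, applied for fixed offers, gives $M\le\tilde M$. For binary offers there is equality: the maximum is $1-C_T$ if the first 1 occurs at $T\le K$, and is 0 otherwise.

For a uniform $u$ independent of $v$ we have $\Pr(v-u>x)=f(x)$. Thus
$$\tilde M(G)=\int_0^1\big(1-E(1-f(x))^J\big)dx, \tag{7}$$
which again has the form (5). Lemma 1 now gives the three relations. The last assertion follows from them and (3). ■

### 3.2 Minimax Loss

A long deadline wastes search costs when there is nothing to find. A short one gives up too early when search is worthwhile. The second concern is measured by
$$b(m)=\max_{c\le p\le1}\Big(1-\frac cp\Big)\psi_m(p).$$
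This function is continuous and nonincreasing, with $b(0)=1-c$. So there is a unique $m^*>0$ with
$$cm^*=b(m^*). \tag{8}$$

**Proposition 2 (Minimax Loss)** *For every $c\in(0,1)$, with or without recall, $\bar L(c)=cm^*$. The uniform rule with deadline $N_{m^*}$ attains this value. Moreover:*

*(i) $\bar L(c)=c(1-c)$ for $c\ge1/2$, and $\bar L(c)=1/4$ for $1/4\le c\le1/2$.*

*(ii) $\bar L$ is nonincreasing in $c$, and*
$$\lim_{c\to0}\bar L(c)=\max_{x>0}\frac{x}{1+xe^x}=0.2905\ldots$$

For instance, $c=0.1$ gives $m^*\approx2.76$, so the agent inspects at most three offers. When search is cheaper she inspects more, but rarer prizes then become worth pursuing. This is why loss does not vanish.

If only $n\ge\lceil m^*\rceil$ offers are available, minimax loss lies between $\bar L(c)-(1-c)^n$ and $\bar L(c)$. The rule remains feasible, and truncation lowers the informed payoff at $B_p$ by $(1-c/p)^+(1-p)^n\le(1-c)^n$.

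**Proof.** Consider a rule whose deadline has mean $m$. Its loss at $B_0$ is $cm$. By (2)–(4), its maximal loss over $B_p$ with $p\ge c$ is at least $b(m)$. Its maximal loss is therefore at least $\max\{cm,b(m)\}\ge cm^*$.

The uniform rule with deadline $N_{m^*}$ has loss at most $b(m^*)$ at $B_p$ for $p\ge c$. For $p<c$ the informed payoff is 0, so loss is at most $cm^*$. Proposition 1 extends the bound to every $G$.

For (i), note that $\psi_m(p)=1-mp$ when $m\le1$. If $c\ge1/2$, then $m=1-c$ solves (8), with maximizer $p=1$. If $1/4\le c\le1/2$, then $m=1/(4c)$ solves it, with maximizer $p=2c$.

For (ii), at noninteger $m>x$,
$$\frac{\partial}{\partial m}\ln\psi_m(x/m)=\frac{rx}{m^2}\Big(\frac1{1-x/m}-\frac1{1-\alpha x/m}\Big)\ge0 .$$
Let $p$ attain $b(m^*)$ at cost $c$, and let $c'<c$. Put $m'=m^*c/c'$ and $p'=pc'/c$. The display gives
$$(1-c'/p')\psi_{m'}(p')\ge(1-c/p)\psi_{m^*}(p)=c'm'.$$
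So the solution of (8) at cost $c'$ is at least $m'$, and $\bar L(c')\ge\bar L(c)$.

Let $\kappa$ be the limit of $\bar L$ as $c\to0$. Then $m^*\to\infty$, and substituting $x=pm^*$ in (8) gives
$$\bar L=\max_{\bar L\le x\le m^*}(1-\bar L/x)\,\psi_{m^*}(x/m^*).$$
The last factor is at most $e^{-x}$ and converges to it locally uniformly. Hence $\kappa=\max_{x>0}(1-\kappa/x)e^{-x}$. This says that $\kappa\ge x/(1+xe^x)$ for all $x>0$, with equality for some $x$. ■

### 3.3 Linear and Deterministic Rules

Random cutoffs make the reduction exact, but the agent does not need them to minimize maximal loss. For $m>0$ define the *linear rule* $\sigma_m$. It draws $N=N_m$, quits if $N=0$, and otherwise accepts offer $k\le N$ if and only if
$$v_k\ge\frac{N-k}{m}.$$
For integer $m$ this is the deterministic rule with reservation values $1-k/m$.

**Proposition 3 (Linear Reservation Values)** *The maximal loss of $\sigma_m$ is $\max\{cm,b(m)\}$. In particular, $\sigma_{m^*}$ attains minimax loss. Among deterministic rules, with or without recall, minimax loss is*
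$$\bar L_d(c)=\min\{b(\lfloor m^*\rfloor),\ c\lceil m^*\rceil\}<\bar L(c)+c .$$

The proof separates the loss from rejecting good offers and the loss from settling for bad ones. It uses the following inequality.

**Lemma 2** *Let $m=r+\alpha>0$ with $r=\lfloor m\rfloor$. Let $q_0,\ldots,q_r\in[0,1]$, with $q_0$ the smallest, and put $\bar q=(\alpha q_0+q_1+\cdots+q_r)/m$. Then*
$$(1-\alpha q_0)\prod_{i=1}^r(1-q_i)\le\psi_m(\bar q).$$

**Proof.** This is immediate if $r=0$ or if the left side vanishes. Otherwise $\bar q<1$. By concavity of the logarithm, the log of the ratio of the two sides is at most
$$\frac{\alpha(\bar q-q_0)}{1-\alpha\bar q}+\sum_{i=1}^r\frac{\bar q-q_i}{1-\bar q}.$$
Since $q_0\le\bar q$, replacing the first denominator by $1-\bar q$ weakly increases this expression. It then equals zero. ■

**Proof of Proposition 3.** The lower bound $\max\{cm,b(m)\}$ was shown in the proof of Proposition 2. The rule $\sigma_m$ has deadline $N_m$, so that bound applies.

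For the upper bound let $z=V(G)$. If $z=0$, loss is at most $cm$. Suppose that $z>0$, so that $f(z)=c$, and let $p=\Pr(v>z)$. Wald's identity gives $cE\tau=E\sum_{k\le\tau}(v_k-z)^+$, and hence
$$L(\sigma_m,G)=E\sum_{k\text{ rejected}}(v_k-z)^+\;+\;E(z-w)^+ . \tag{9}$$
The rule uses the cutoff $r/m$ with probability $\alpha$, followed by the cutoffs $(r-1)/m,\ldots,0$.

*Rejected offers.* If $v\in[j/m,(j+1)/m)$ with $j<r$, the expected number of cutoffs above $v$ is $m-j-1\le m(1-v)$. If $v\ge r/m$, it is zero. Put $Y=(v-z)^+$. Then $EY=c$, and $EY^2\ge c^2/p$ by Cauchy–Schwarz. The first term in (9) is therefore at most
$$mE[Y(1-z-Y)]\le cm\,(1-z-c/p). \tag{10}$$

*Accepted offers.* Put $g(x)=\Pr(v>z,\ v\ge x)$. Let $W_j$ be the expectation of $(z-w)^+$ when search starts at cutoff $j/m$, and let $W_{-1}=z$.

At cutoff $j/m$, an offer above $z$ is accepted with probability $g(j/m)$. Otherwise either an offer in $[j/m,z]$ is accepted or search continues. So
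$$W_j\le(1-g(j/m))\max\{(z-j/m)^+,W_{j-1}\},$$
and
$$E(z-w)^+=\alpha W_r+(1-\alpha)W_{r-1}\le(1-\alpha g(r/m))\max\{(z-r/m)^+,W_{r-1}\}.$$
Iterating gives $E(z-w)^+\le\max_{0\le j\le r}(z-j/m)^+A_j$, where
$$A_j=(1-\alpha g(r/m))\prod_{i=j}^{r-1}(1-g(i/m)).$$

Fix $j$ with $u=z-j/m\ge0$, and put $t=\int_{j/m}^1g(x)\,dx=c+pu\in[c,1]$. Since $g$ is nonincreasing,
$$\alpha g(r/m)+\sum_{i=j}^{r-1}g(i/m)\ge mt .$$
Lemma 2 now gives $A_j\le\psi_m(t)$. For $j=0$, apply it with $q_0=g(r/m)$. For $j\ge1$, take $q_0=0$ and let $q_1,\ldots,q_r$ be the $r-j+1$ summands in the last display, padded with zeros. Consequently,
$$uA_j\le u\psi_m(t)=(u+c/p)(1-c/t)\psi_m(t)\le(z+c/p)\,b(m). \tag{11}$$

Since $z+c/p=E[v\mid v>z]\in[0,1]$, the bounds (10) and (11) sum to at most $\max\{cm,b(m)\}$.

A deterministic rule with finite maximal loss has a constant deadline. So $\bar L_d$ is the minimum of $\max\{cm,b(m)\}$ over integers $m\ge0$, where $m=0$ corresponds to not searching. This minimum is attained at $\lfloor m^*\rfloor$ or $\lceil m^*\rceil$. ■

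### 3.4 Regret

Even an agent who knows $G$ has regret $M(G)-V(G)$. One would expect ignorance of $G$ to add to this. In the worst case it adds nothing.

**Proposition 4 (Minimax Regret)** *Let $c\in(0,1)$ and $K=\lfloor1/c\rfloor$. With or without recall,*
$$\bar R(c)=\max_G\,[M(G)-V(G)]=Kc(1-c)^K .$$
*This value is attained by the uniform rule whose deadline $N^\circ\le K$ satisfies*
$$\Pr(N^\circ\ge k)=1-Kc(1-c)^{K-k},\qquad k=1,\ldots,K.$$

The value is below $Kce^{-Kc}\le1/e$ and converges to $1/e$ as $c\to0$. The single distribution $B_c$ is least favorable. The geometric form of the deadline is that of the ski rental rule of Karlin et al. (1994).

**Proof.** Let $a_k=\Pr(N^\circ\ge k)$. These numbers are nonincreasing and lie in $[0,1]$. Consider a fixed sequence of binary offers. If its first 1 is in position $k\le K$, regret is
$$1-kc-a_k+c\sum_{i\le k}a_i=(1-a_k)-c\sum_{i\le k}(1-a_i)=Kc(1-c)^K .$$
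If there is no 1 among the first $K$ offers, regret is $c\sum_{i\le K}a_i=Kc(1-c)^K$ as well.

So regret has this value at every $B_p$. Both $\tilde M$ and $\pi(s_{N^\circ},\cdot)$ have the form (5), and Lemma 1 gives
$$\tilde M(G)-\pi(s_{N^\circ},G)=Kc(1-c)^K\quad\text{for every }G. \tag{12}$$
As $M\le\tilde M$, the upper bound follows.

By (2), $V(B_c)=\pi(s_{N^\circ},B_c)=0$. Hence $M(B_c)-V(B_c)=Kc(1-c)^K$. Since $R(s,G)\ge M(G)-V(G)$ for every $s$ and $G$, both equalities follow. ■

### 3.5 A Free First Offer

Bergemann and Schlag (2011) do not charge for the first offer. Samuel-Cahn (1992) makes its inspection compulsory, which leads to the same losses and regrets. We now adopt this timing and mark it by a superscript $+$.

Let $s_N^+$ follow $s_N$, except that it inspects and accepts one more offer instead of quitting. For $N=1$ it accepts the first offer with probability $v_1$. This is the rule that Bergemann and Schlag find for two offers.

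**Proposition 5 (Free First Offer)** *Let $c\in(0,1)$, and let the first offer be free. With or without recall, minimax loss is $cm^+$, where $m^+$ is the unique solution of*
$$cm=\max_{c\le p\le1}(1-p)(1-c/p)\psi_m(p).$$
*Minimax regret is*
$$\max_G\,[M^+(G)-V^+(G)]=\begin{cases}Kc(1-c)^{K+1},&c\le1/2,\\ (1-c)/4,&c\ge1/2,\end{cases}$$
*where $K=\lfloor1/c\rfloor$. Each value is attained by a rule $s^+_{N_m}$ for a suitable $m$.*

The formula for $\max_G[M^+-V^+]$ is the known prophet inequality for i.i.d. offers at a given observation cost (Samuel-Cahn, 1992; Kösters, 2004). What is new is that a rule independent of $G$ achieves it. Our proof does not use that inequality.

**Proof.** *Reduction.* The rule $s_N$ rejects all its offers with probability $E(1-\mu)^N$. By (2),
$$\pi^+(s_N^+,G)=c+\pi(s_N,G)+(\mu-c)E(1-\mu)^N=\pi(s_N,G)+\mu-\mu\pi(s_N,B_\mu).$$
Similarly,
$$V^+(G)=E\max\{v,V(G)\}=V(G)+\min\{c,\mu\}=V(G)+\mu-\mu V(B_\mu).$$
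Add a free offer to the maximum in (6). Jensen's inequality and the argument for (7) give
$$M^+(G)\le\tilde M(G)+\int_0^1\Pr(v>x)\,E(1-f(x))^J\,dx=\tilde M(G)+\mu-\mu M(B_\mu),$$
where the last step substitutes $y=f(x)$.

Remove mass $\mu$ from the atom of $\rho_G$ at $\mu$. By Lemma 1 the remainder $\rho'$ is a nonnegative measure of mass $1-\mu$ on $[0,\mu]$. The displays above yield
$$L^+(s_N^+,G)=\int L(s_N,B_p)\,d\rho'(p)\le\sup_p\,(1-p)L(s_N,B_p).$$
The same holds for regret, with an inequality in place of the equality.

Conversely, under $B_p$ the first offer is 0 with probability $1-p$. After that offer, any rule continues as a rule of the original model. By (3), it therefore suffices to minimize $\sup_p(1-p)L(s_N,B_p)$ over deadlines, and likewise for regret. For loss, the argument of Proposition 2 now applies unchanged.

*Regret for $c\ge1/2$.* With $N=0$, regret at $B_p$ is $p(1-p)(1-c)\le(1-c)/4$. At $B_{1/2}$ this rule is optimal for an informed agent, and its regret equals the bound.

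*Regret for $c\le1/2$.* Put $\beta=(1-c)\bar R(c)$. At $B_c$ we have $M^+-V^+=\beta$. It remains to find $m$ such that $(1-p)R(s_{N_m},B_p)\le\beta$ for all $p$.

If $T$ is the position of the first 1, then $M(B_p)=1-cE\min\{T,1/c\}$. So $pM(B_p)=p-c+c\psi_{1/c}(p)$, and
$$pR(s_{N_m},B_p)=c\psi_{1/c}(p)+(p-c)\psi_m(p).$$
Write $x=1-p$, $x_0=1-c$ and $S=N_{1/c}+1$, so that $\beta=Ex_0^S$. Then
$$p\big[\beta-(1-p)R(s_{N_m},B_p)\big]=(x_0-x)\big[Q(x)-Ex^{N_m+1}\big], \tag{13}$$
where
$$Q(x)=\beta+cE\sum_{j=0}^{S-1}x^jx_0^{S-1-j}.$$
The polynomial $Q$ has nonnegative coefficients. Direct calculation gives
$$Q(0)>0,\qquad Q(1)=1,\qquad Q(x_0)=x_0^K\big(1-c+K(K+1)c^2\big).$$

We claim that $Q(x_0)\le x_0$. For $K=2$, the ratio $Q(x_0)/x_0$ is $1-c(1-2c)(2-3c)\le1$. For $K\ge3$, it is at most $(1-c)^{K-1}(1+Kc)$, because $Kc\le1$. This expression decreases for $c\ge1/K^2$. Since $c>1/(K+1)$, it is at most
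$$\frac{2+1/K}{(1+1/K)^K}\le\frac{7/3}{64/27}<1 .$$

We can thus choose $m\ge0$ with $Ex_0^{N_m+1}=Q(x_0)$. The polynomial $Q(x)-Ex^{N_m+1}$ is then positive at 0 and vanishes at $x_0$ and 1. Its negative coefficients are confined to two adjacent powers, so its coefficients change sign at most twice. By Descartes' rule of signs, $x_0$ and 1 are its only positive roots, and both are simple. On $[0,1)$ it therefore has the sign of $x_0-x$. So (13) is nonnegative, which proves the bound for $p>0$. The case $p=0$ follows by continuity. ■

### 3.6 Unbounded Prices

So far the agent has known the range of offers. Consider instead a buyer who must eventually buy, pays $c>0$ per quote, and knows only that prices $y_1,y_2,\ldots$ are i.i.d. and nonnegative. Her outlay is the price paid plus search costs. By the argument for (1), an informed buyer has expected outlay $z$, where $E(z-y)^+=c$. As prices have no known scale, we compare outlays by their ratio.

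Let $\lambda=0.4776\ldots$ be the positive solution of $\lambda^2=e^{-1-\lambda}$.

**Proposition 6 (Unbounded Prices)** *The rule that buys in the first round $k$ with $y_k\le kc/\lambda$ has expected outlay at most $(1+\lambda)z$ for every price distribution on $[0,\infty)$. No rule guarantees a smaller factor, even with randomization and recall.*

The buyer thus accepts a price once it is at most about $2.09$ times her sunk search costs. For comparison, the ski rental rule of Chawla et al. (2020) uses recall and randomization. It guarantees the factor $e/(e-1)\approx1.582$ against the stronger hindsight benchmark.

**Proof.** Put $\delta=c/\lambda$, $p=\Pr(y<z)>0$ and $Y=(z-y)^+$. Once $k\delta\ge z$, the rule stops in each round with probability at least $p$. So $E\tau<\infty$. As in (9), expected outlay exceeds $z$ by
$$E\sum_{k<\tau}(z-y_k)^++E(y_\tau-z)^+.$$
A price $y$ exceeds at most $y/\delta$ cutoffs. The first term is therefore at most $E[Y(z-Y)]/\delta\le\lambda(z-c/p)$.

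For the second term, put $g(x)=\Pr(y<z,\ y\le x)$. Let $W_k$ be the expectation of $(y_\tau-z)^+$ when search starts in round $k$. As before,
$$W_k\le(1-g(k\delta))\max\{(k\delta-z)^+,W_{k+1}\}.$$
Here $W_k=O(k)$, while the products of the factors $1-g(k\delta)$ decay geometrically. Iteration gives
$$W_1\le\sup_k\,(k\delta-z)^+\prod_{i\le k}(1-g(i\delta)).$$
If $u=k\delta-z\ge0$, then $\sum_{i\le k}g(i\delta)\ge\delta^{-1}\int_0^{k\delta}g=(c+pu)/\delta$. Hence
$$W_1\le\sup_{u\ge0}ue^{-\lambda-pu/\delta}=\frac{c}{\lambda p}e^{-1-\lambda}=\frac{\lambda c}{p}.$$
The two terms sum to at most $\lambda z$.

Now suppose that a rule guarantees the factor $1+\eta$, with $\eta>0$. Let $N$ be its number of quotes when every price equals $H$. Informed outlay is then $H+c$, so $cEN\le\eta H+(1+\eta)c$.

Next let prices equal 0 with probability $p=(1+1/\eta)c/H$, and $H$ otherwise, where $H$ is large. Then $z=c/p<H$. If $T$ is the position of the first zero, expected outlay is at least
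$$cE\min\{T,N\}+H\Pr(T>N)=z+(H-z)E(1-p)^N .$$
Since $(H-z)/z=1/\eta$, Jensen's inequality gives $\eta^2\ge(1-p)^{EN}$. Letting $H\to\infty$ yields $\eta^2\ge e^{-1-\eta}$, so $\eta\ge\lambda$. ■

## 4 Heterogeneous Offers

We return to offers in $[0,1]$, each costing $c$, with an outside option of 0. There are now $n$ independent offers, each with its own unknown distribution, and they arrive in uniformly random order. As in Bergemann and Schlag (2011, Section 4.2), the benchmark agent faces the same order and knows which distribution belongs to each round.

When the distributions are degenerate, she knows all values and loss equals regret. This case is the problem of Mahdian et al. (2026), with a cost of inspection added.

**Proposition 7 (Random Order)** *Let $c\in(0,1)$ and $n\ge K=\lfloor1/c\rfloor$. For $n$ heterogeneous offers in uniformly random order, with or without recall, minimax loss and minimax regret both equal $Kc(1-c)^K$. The rule $s_{N^\circ}$ attains this value. Its expected regret is at most this value for every exchangeable sequence of $n$ offers in $[0,1]$.*

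So the value does not depend on the number of alternatives once $n\ge K$, and heterogeneity does not raise minimax regret. The proof uses the fact that (12) is an identity in $G$. The step from such an identity to individual samples is the classical uniqueness argument for symmetric unbiased estimators (Halmos, 1946).

**Proof.** For a fixed sequence $x_1,\ldots,x_K$ in $[0,1]$, let $D(x_1,\ldots,x_K)$ be
$$E\max\{0,\ x_1-C_1,\ldots,x_K-C_K\}$$
minus the expected payoff of $s_{N^\circ}$ on that sequence. By Jensen's inequality, $D$ is at least the regret on any sequence that begins with these values.

Apply (12) to the distribution that puts weight proportional to $t_i>0$ on $x_i$. This gives the polynomial identity
$$\sum_{i_1,\ldots,i_K}t_{i_1}\cdots t_{i_K}D(x_{i_1},\ldots,x_{i_K})=Kc(1-c)^K(t_1+\cdots+t_K)^K .$$
Comparing the coefficients of $t_1t_2\cdots t_K$ shows that the average of $D$ over all orderings of $x_1,\ldots,x_K$ is $Kc(1-c)^K$.

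So $ED$ has this value for every exchangeable sequence. Offers in uniformly random order are exchangeable, and loss never exceeds regret. This proves the upper bounds.

For the lower bound, let nature choose degenerate distributions whose values are drawn independently from $B_c$. The agent then faces i.i.d. offers from $B_c$, and earns at most $V(B_c)=0$ in expectation. The benchmark agent knows the values. Since $n\ge K$, she earns $M(B_c)=Kc(1-c)^K$ in expectation. Every rule therefore has at least this loss at some list of values. ■

## 5 Conclusion

With unlimited i.i.d. offers in a known range and a constant search cost, search without priors reduces to choosing when to give up. Once that deadline is set, a falling reservation value deals with all intermediate offers at no additional worst-case loss. An observer would see an agent who lowers her standards as her sunk costs grow and who pays no attention to the values she has rejected. No Bayesian rule, even one with recall, has a smaller maximal loss.

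The assumptions matter. The reduction uses the fact that the informed payoff has the form (5), which we have established only for a constant cost and an unlimited horizon. We have not determined minimax loss under discounting or for a fixed number of free offers. The random order problem with $n<\lfloor1/c\rfloor$ also remains open. Finally, all guarantees are evaluated before search begins, and an agent who reconsiders her worst case after each offer may wish to deviate.
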